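# Neural Network with an Unbounded Activation Function Can Fail to Be a Universal Approximator at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonoda and Murata used the ridgelet transform to show that unbounded activation functions are compatible with universal approximation. We examine how far this extends when both width and depth are free. Among locally integrable activation functions, only the affine ones then fail. We construct a periodic, non-polynomial activation function, belonging to $L^p_{\mathrm{loc}}$ for every $p<1$, whose networks approximate no non-constant integrable function on a cube, even in measure. This holds for feedforward networks without skip connections, in every input dimension, with no bound on width, depth or weights. The obstruction is a decay estimate for the characteristic function of the output, which each layer passes to the next with the same constants. Such activation functions exist arbitrarily close to the ReLU in $L^p_{\mathrm{loc}}$, $p<1$. The series that defines our example also converges, as a distribution, to an admissible Lizorkin distribution.

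## 1 Introduction

Let $\eta:\mathbb R\to\mathbb R$ be a Borel function. For a vector space $V$ of real functions, write

$$\eta(V):=\Big\{b+\sum_{j=1}^J c_j\,\eta(h_j)\ \Big|\ J\ge0,\ b,c_j\in\mathbb R,\ h_j\in V\Big\}.$$

Let $\mathcal N_0$ be the space of affine functions on $\mathbb R^m$, and put $\mathcal N_{L+1}:=\eta(\mathcal N_L)$. A *network of depth* $L\ge1$ is an element of $\mathcal N_L$. It has $L$ hidden layers of arbitrary widths, an affine output, and no skip connections.

Sonoda and Murata [1] treat depth one as a discretization of the reconstruction formula

$$\mathscr R^\dagger_\eta\mathscr R_\psi f=K_{\psi,\eta}f,$$

in which $\eta$ may be an admissible Lizorkin distribution. A finite network, however, makes sense for any Borel function $\eta$. One may therefore hope that every non-affine $\eta$ is universal, at least if the depth is free and only convergence in measure is required.

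We show that this is false. Theorem 6.1 provides a non-polynomial $\eta\in\bigcap_{p<1}L^p_{\mathrm{loc}}$ and $\alpha>0$ such that every network $g$ that is not a.e. constant on $[0,1]^m$ satisfies

$$\Big|\int_{[0,1]^m}e^{itg(\mathbf x)}\,\mathrm d\mathbf x\Big|\le\exp(-t^\alpha)\tag{1.1}$$

for large $t$. The threshold for $t$ depends on $g$ only through its distance in measure from the constants. Thus (1.1) survives passage to a non-constant limit, and it excludes even the target $f(\mathbf x)=x_1$.

**Table 1.** Density in measure of networks on a cube.

| activation function | depth one | free depth |
|---|---|---|
| affine | no | no |
| polynomial of degree at least 2 | no | yes |
| non-polynomial in $L^1_{\mathrm{loc}}$ (ReLU, softplus, step) | yes | yes |
| the function of Theorem 6.1 | no | **no** |

### 1.1 Unbounded and Discontinuous Activation Functions

Hornik, Stinchcombe and White [2] proved density in measure for squashing functions. The role of non-polynomiality was identified by Mhaskar and Micchelli [3] and by Leshno et al. [4]; see also Hornik [5], Chen and Chen [6], and the survey of Pinkus [7]. Recent extensions concern non-compact domains [8, 9] and activation functions with singular spectra [10]. In all of these works, as in [1], the activation function is locally integrable or is a distribution, so it can be mollified.

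Below $L^1$, mollification is unavailable and invariant subspaces behave differently. For example, Aleksandrov [11] showed that $L^p(\mathbb R^n)$, $0<p<1$, has a continuum of maximal translation and dilation invariant subspaces. Such results concern linear spans and do not address composition.

### 1.2 Deep Networks

Failure at depth one does not imply failure at free depth, as $\eta(z)=z^2$ shows. For continuous functions, any nonlinearity suffices once composition is allowed. This principle goes back to de Leeuw and Katznelson [12], and versions for networks were given by Kreinovich [13], Gorban [14], and Kidger and Lyons [15]. Negative results such as [16] limit the rate of approximation rather than density. Apart from functions that are affine almost everywhere, we know of no earlier activation function that fails at all depths.

### 1.3 Our Goal

We seek a property of $V$ that is incompatible with density and that $\eta(V)$ inherits *without loss in the constants*. The difficulty is that a layer may magnify its input arbitrarily, and may cancel any number of nearly equal units against each other.

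Several classical ideas enter the construction. Its building blocks are lacunary sums, which behave like Gaussians as in Salem and Zygmund [17]; we analyze them by Lindeberg's method. Their amplitudes form a Mandelbrot cascade in the degenerate regime of Kahane and Peyrière [18]. The link between such cascades and stable laws is known from Durrett and Liggett [19], and our use of slowly changing exponents is modelled on Ruelle's cascades [20]. The number of units is reduced by Maurey's sampling argument [21].

## 2 Preliminaries

### 2.1 Notations

Random variables are identified when they agree almost surely. *Periodic* means $2\pi$-periodic. We write $\|\cdot\|_2$ for the $L^2$ norm and $\operatorname{sd}$ for the standard deviation. For real random variables, put

$$\|h\|_0:=\big(\mathbb E\min(1,h^2)\big)^{1/2},\qquad [h]:=\min_{b\in\mathbb R}\|h-b\|_0,\qquad d(h,h'):=\min_{l\in\mathbb Z}\|h-h'-2\pi l\|_0 .$$

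Let $b(h)$ be a minimizer in $[h]$. Both $\|\cdot\|_0$ and $[\,\cdot\,]$ are subadditive, $d$ is a pseudometric, and $[th]\ge[h]$ for $|t|\ge1$. Convergence in $\|\cdot\|_0$ is convergence in measure. For a periodic Lipschitz function $u$,

$$\|u(h)-u(h')\|_2\le\pi\operatorname{Lip}(u)\,d(h,h').\tag{2.1}$$

Applying $\min(1,z^2)\le7(1-\sin z/z)$ to the difference of two independent copies of $h$ gives

$$[h]^2\le14\int_0^1\big(1-|\mathbb Ee^{ith}|\big)\,\mathrm dt.\tag{2.2}$$

A partition of $\{1,\dots,n\}$ defines a matrix whose $(j,j')$ entry is $1$ if $j$ and $j'$ share a class, and $0$ otherwise. A *tree covariance* is the average of these matrices over a finite sequence of partitions, each refining the previous one.

### 2.2 Diffuse Spaces

Let $0<\alpha\le1/2$ and $t_0\ge1$. Their values are fixed in §4.2.

**Definition 2.1 (Diffuse Space).** A vector space $V$ of real random variables, containing the constants, is *diffuse* if, for all $h\in V$ and $t\ge t_0$,

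$$[h]\ge t^{-\alpha}\quad\Longrightarrow\quad|\mathbb Ee^{ith}|\le t^{-\alpha}.$$

**Example 2.2.** On $[0,1]^m$ with Lebesgue measure, $\mathcal N_0$ is diffuse for every $m$.

*Proof.* Let $h=\mathbf a\cdot\mathbf x-b$. Since $(\sin z/z)^2\le(1+z^2/3)^{-1}$,

$$|\mathbb Ee^{ith}|\le(1+t^2|\mathbf a|^2/12)^{-1/2}\le\frac1{t\operatorname{sd}(h)}\le\frac1{t[h]}.$$

If $[h]\ge t^{-\alpha}$, this is at most $t^{\alpha-1}\le t^{-\alpha}$. ∎

Given $V$, put $\|F\|_*:=\sup_{g\in V}|\mathbb E e^{ig}F|$. Let $\|u\|_A$ be the sum of the moduli of the Fourier coefficients of a smooth periodic function $u$. This norm is submultiplicative. For $h\in V$,

$$\|F\|_*\le\mathbb E|F|,\qquad\|u(h)F\|_*\le\|u\|_A\|F\|_*,\tag{2.3}$$

where the second bound follows by expanding $u$.

### 2.3 Two Classical Inequalities

*Gaussian concentration* [22, Theorem 5.5]. If $F$ is a Lipschitz function of a standard Gaussian vector, then

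$$\mathbb Ee^{F}\le\exp\big(\mathbb EF+\operatorname{Lip}(F)^2/2\big).$$

*Landau's bound* [23]. For $R>0$, every Fourier coefficient $J_l(R)$ of $e^{iR\sin z}$ has modulus at most $R^{-1/3}$.

## 3 Classical Case: Locally Integrable Activation Functions

For comparison, we record what the standard argument [4, 7] gives.

**Proposition 3.1.** Let $\eta\in L^1_{\mathrm{loc}}(\mathbb R)$. If $\eta$ is not a.e. a polynomial, then $\mathcal N_1$ is dense in $L^1([0,1]^m)$. If $\eta$ is not a.e. affine, then $\bigcup_L\mathcal N_L$ is dense in measure on $[0,1]^m$.

*Proof.* The $L^1$ closure of $\mathcal N_1$ contains $(\eta*\phi)(\mathbf a\cdot\mathbf x-b)$ for every $\phi\in C_c^\infty$. It therefore contains the derivatives in $\mathbf a$ at $\mathbf a=0$. If no distributional derivative of $\eta$ vanishes identically, these give all monomials.

If $\eta$ is a.e. a polynomial of degree at least $2$, then $h,h^2\in\eta(V)$ for each polynomial $h\in V$. By polarization, $\mathcal N_L$ contains all polynomials of degree at most $2^L$. ∎

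## 4 Construction of the Activation Function

### 4.1 Gaussian Blocks

A function $\Psi(\mathbf z,\mathbf y)$ on $\mathbb R^n\times\mathbb R^{nD}$ is a *$K$-test function* if it is periodic in each $z_j$ and, for every $R\ge1$, it is bounded by $KR$ and $KR$-Lipschitz on $\{|\mathbf y|\le R\}$.

**Theorem 4.1 (Gaussian Block).** Fix $\alpha$ and $t_0$. Let $D,n\in\mathbb N$, $K\ge1$ and $0<\varepsilon<1$. There is a smooth periodic map $Z:\mathbb R\to\mathbb R^D$ with the following properties for every diffuse space $V$.

**(i)** Each $h\in V$ has a vector $\mu(h)\in\mathbb R^D$ such that every coordinate of $Z^\circ(h):=Z(h)-\mu(h)$ has $L^2$ norm at most $3$. Moreover $|\mu(h)|\,[h]\le\varepsilon$, and $\mu(h)=0$ if $[h]\ge\varepsilon$.

**(ii)** Each $\mathbf h=(h_1,\dots,h_n)\in V^n$ has a covariance matrix $r$, with $r_{jj}\le1$, such that

$$\Big|\mathbb E\,e^{ig}\Psi\big(\mathbf h,(Z^\circ(h_j))_j\big)-\mathbb E\,e^{ig}\Psi(\mathbf h,G)\Big|\le\varepsilon$$

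for all $g\in V$ and all $K$-test functions $\Psi$. Here $G$ is a centered Gaussian array, independent of $V$, with $\mathbb EG_{j\nu}G_{j'\nu'}=r_{jj'}\delta_{\nu\nu'}$.

**(iii)** We have $r_{jj'}=0$ whenever $d(h_j,h_{j'})\ge\varepsilon$. The restriction of $r$ to $\{j:[h_j]\ge\varepsilon\}$ is a tree covariance.

Appendix A contains the proof. The map $Z$ is deterministic and does not depend on $V$.

### 4.2 Cascade

Choose a smooth function $W$ and a power of two $H\ge2$ such that, for a standard normal variable $G$,

$$H^{-1}\le W\le H,\qquad|W'|\le H,\qquad\mathbb EW(G)=1,\qquad\mathbb EW(G)^{1/2}\le\tfrac14.$$

A smooth truncation of $e^{4z-8}$, renormalized, will do. Put

$$\Lambda_k:=16\cdot2^{1/(k+1)},\qquad N_k:=2k(k+1)\log_2H,\qquad\Lambda_*:=32H^2,\qquad\gamma:=1/\log_2\Lambda_*.$$

For $k\ge1$ we then have

$$\Lambda_{k-1}^{N_k}=H^2\Lambda_k^{N_k}.\tag{4.1}$$

Let $(s_\iota)_{\iota\in I_k}$ be the list consisting of $2^q$ copies of $\kappa_k\Lambda_{k-1}^{-q}$ for each $0\le q<N_k$. Here $\kappa_k\in[1/2,1]$ is chosen so that $\sum_\iota s_\iota=1$. Since $\Lambda_{k-1}\ge16$, we have $\sum_\iota s_\iota^{1/2}\le2$. Convexity in $p$ now gives

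$$\sum_{\iota\in I_k}s_\iota^p\ \mathbb EW(G)^p\le p,\qquad \tfrac12\le p\le1.\tag{4.2}$$

Let $\eta_0$ be any smooth, real, non-constant periodic function. Fix $l_0\ne0$ with $\widehat{\eta_0}(l_0)\neq0$, and put

$$B_k:=\big(\|\eta_0\|_\infty+9H^6\big)^{k^3},\qquad\alpha:=\gamma/50.$$

Fix $t_0\ge1$ so that every $T\ge t_0$ satisfies

$$T^{\gamma/6}\ge B_1,\qquad3e^{-T^{\gamma/48}}\le e^{-T^\alpha},\qquad28\big(T^{-\gamma/2}+e^{-T^{\gamma/48}}\big)<T^{-2\alpha}.\tag{4.3}$$

The meaning of "diffuse" is now settled, before any block has been chosen.

Let $\Sigma_0$ have one element, with amplitude $\omega\equiv1$. Let $\Sigma_k:=\Sigma_{k-1}\times I_k$, so that $|\Sigma_k|\le H^{4k^3}$. For $\sigma=(\sigma',\iota)\in\Sigma_k$, define

$$\bar\omega_\sigma:=s_\iota\,\omega_{\sigma'},\qquad\omega_\sigma:=\bar\omega_\sigma W(X_\sigma),\qquad\eta_k:=\eta_{k-1}+H\sum_{\sigma\in\Sigma_k}\bar\omega_\sigma Y_\sigma.\tag{4.4}$$

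Here $(X_\sigma,Y_\sigma)_{\sigma\in\Sigma_k}$ are the coordinates of a block from Theorem 4.1, with $D=2|\Sigma_k|$. Its other parameters are chosen in the following order.

1. Take $n_k$ such that $B_k^3n_k^{-1/2}\le2^{-k-1}e^{-B_k}$.

2. Take $K_k$ so large that the functions (C.1) of Appendix C are $K_k$-test functions. We require the same, for $1/2\le p\le1$, of the following functions of the variables of the first unit:
$$\sum_\sigma\bar\omega_\sigma(z)^pW(x_\sigma)^p,\qquad\sum_\sigma\bar\omega_\sigma(z)^p(1+|y_\sigma|),\qquad H\sum_\sigma\bar\omega_\sigma(z)y_\sigma.\tag{4.5}$$

3. Take $\varepsilon_k\le2^{-k-1}\min(1,|\widehat{\eta_0}(l_0)|)$ so small that $\pi H\varepsilon_k\sum_\sigma\operatorname{Lip}(\bar\omega_\sigma)\le1$, and so that the $O(\varepsilon_k)$ errors in Appendix C total at most $2^{-k-1}e^{-B_k}$.

None of these requirements involves the block of level $k$ itself. Finally, let $\eta(z):=\lim_k\eta_k(z)$ where a finite limit exists, and $\eta(z):=0$ elsewhere. This is a periodic Borel function.

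### 4.3 Well-Definedness

**Proposition 4.2 (Convergence).** Let $V$ be diffuse and $h\in V$. Then

$$\operatorname{sd}\big(\eta_k(h)\big)\le\|\eta_0\|_\infty+8H^k.\tag{4.6}$$

If $h$ is not constant, then $\eta_k(h)\to\eta(h)$ and $\sum_{\sigma\in\Sigma_k}\omega_\sigma(h)\to0$ almost surely. Furthermore,

$$\frac1{2\pi}\int_0^{2\pi}|\eta-\eta_0|^p\,\mathrm dz\le\frac{9H}{1-p},\qquad\tfrac12\le p<1.\tag{4.7}$$

*Proof.* Split $Y_\sigma(h)$ as in Theorem 4.1(i). In the term containing $\mu(h)$, replace $\bar\omega_\sigma(h)$ by $\bar\omega_\sigma(b(h))$. By (2.1),

$$\eta_k(h)=\eta_{k-1}(h)+H\sum_\sigma\bar\omega_\sigma(h)Y^\circ_\sigma(h)+\text{const}+e,\qquad\|e\|_2\le\pi H\varepsilon_k\sum_\sigma\operatorname{Lip}(\bar\omega_\sigma).\tag{4.8}$$

Since $\sum_\sigma\|\bar\omega_\sigma\|_\infty\le H^{k-1}$, level $k$ increases the standard deviation by at most $3H^k+1$. This proves (4.6).

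Fix $1/2\le p<1$ and put $S_k:=\mathbb E\sum_{\sigma\in\Sigma_k}\omega_\sigma(h)^p$. Suppose $[h]\ge\varepsilon_k$, and apply Theorem 4.1 with all $h_j=h$. Then $\mu(h)=0$ and $r_{11}=1$. The first two functions in (4.5), together with (4.2), give

$$S_k\le pS_{k-1}+\varepsilon_k,\qquad\mathbb E|\eta_k(h)-\eta_{k-1}(h)|^p\le H(4S_{k-1}+\varepsilon_k).$$

For non-constant $h$ these hold for all large $k$. Both left-hand sides are then summable, which gives the almost sure limits.

For $h=2\pi x$ on $[0,1]$ we have $[h]>1/2$, so they hold for all $k\ge1$. Hence $\sum_{k\ge0}S_k\le2/(1-p)$, and (4.7) follows. ∎

## 5 Invariance of Diffuse Spaces

To estimate $\mathbb Ee^{itg}$ for $g\in\eta(V)$, we integrate out the levels of $\eta$ from fine to coarse. The levels already removed leave behind a damping factor.

### 5.1 Damping Functions

**Definition 5.1 (Damping Cone).** Let $\mathcal C_k$ consist of the pairs $(c,f)$, with $c\in\mathbb R$ and $f:[0,\infty)\to[0,\infty)$ nondecreasing, such that for all $y\ge0$ and $a\ge1$,

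$$f(ay)\le a^2f(y),\qquad f(y)\ge|c|y,\qquad f(\Lambda_ky)\ge2f(y).\tag{5.1}$$

This is a convex cone, and it contains $(c,\,y\mapsto|c|y)$. The first condition gives Lipschitz bounds. The second says that the damping is at least that of Cauchy noise, so it controls the sum of the moduli of the weights. The third forces the damping to grow at a rate that is uniform in $k$.

Let $(c_j,f_j)\in\mathcal C_k$ be finitely many pairs, with $k\ge1$. Let $(G_j)$ be a centered Gaussian vector with covariance $r$, and let $\mu_j\in\mathbb R$. Define

$$\chi(y):=\frac{H^2y^2}2\sum_{j,j'}r_{jj'}c_jc_{j'}-\log\mathbb E\exp\Big(-\sum_jf_j\big(yW(\mu_j+G_j)\big)\Big).\tag{5.2}$$

**Proposition 5.2 (Merging of Units).** The function $\chi$ is nonnegative and nondecreasing, and $\chi(\Lambda_*y)\ge2\chi(y)$. If all $\mu_j=0$ and $r$ is a tree covariance, then

$$\Big(\sum_jc_j,\ \ y\mapsto\sum_{\iota\in I_k}\chi(s_\iota y)\Big)\in\mathcal C_{k-1}.$$

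Appendix B contains the proof.

### 5.2 Descent

Fix a diffuse space $V$. A *configuration* $\mathcal K$ of level $k\ge1$ consists of:

- a number $b\in\mathbb R$;
- a nondecreasing $f_0:[0,\infty)\to[0,\infty)$ with $f_0(\Lambda_*y)\ge2f_0(y)$;
- finitely many *units* $(h_j,c_j,f_j)$, $j\ge1$, with $h_j\in V$ and $(c_j,f_j)\in\mathcal C_k$.

Its *mass* is $|\mathcal K|:=\sum_{j\ge0}f_j(1)$. For $0\le t\le1$, put

$$\Phi_{\mathcal K}(t):=\mathbb E\exp\Big(itb-f_0(t)+\sum_{j\ge1}\Big(itc_j\eta_k(h_j)-\sum_{\sigma\in\Sigma_k}f_j\big(t\omega_\sigma(h_j)\big)\Big)\Big).$$

Let $\Theta_j(t)$ be the $j$-th summand in the exponent, with $\eta_k(h_j)$ replaced by $\eta_k(h_j)-\mathbb E\eta_k(h_j)$. Every $\omega_\sigma$ is at most $H^k$, and one of them is at least $(2H)^{-k}$. Thus (4.6), (5.1) and the definition of $B_k$ give

$$\|\Theta_j(t)\|_2\le B_kf_j(t),\qquad\operatorname{Re}\Theta_j(t)\le-f_j(t)/B_k.\tag{5.3}$$

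Iterating $f_j(\Lambda_*y)\ge2f_j(y)$ gives $f_j(t)\le2t^\gamma f_j(1)$ for every $j\ge0$. The exponential is $1$-Lipschitz on the left half-plane, so

$$|\Phi_{\mathcal K}(1)|\le e^{-|\mathcal K|/B_k},\qquad1-|\Phi_{\mathcal K}(t)|\le2B_k|\mathcal K|\,t^\gamma.\tag{5.4}$$

**Theorem 5.3 (Descent by One Level).** Let $\mathcal K$ be a configuration of level $k\ge2$ with $|\mathcal K|\le B_k^2$, and let $\lambda$ be a probability measure on $[0,1]$. There is a configuration $\mathcal K'$ of level $k-1$ such that

$$\|\Phi_{\mathcal K}-\Phi_{\mathcal K'}\|_{L^1(\lambda)}\le2^{-k}e^{-B_k}.$$

If $\mathcal K$ has a single unit, with $c_1\ne0$ and $[h_1]\ge\varepsilon_k$, then $\mathcal K'$ can be taken to have a single unit with the same $h_1$ and $c_1$.

Appendix C contains the proof. The error does not depend on the number of units.

### 5.3 Invariance Theorem

**Theorem 5.4 (Invariance).** Let $V$ be diffuse. For all $g\in\eta(V)$ and $T\ge t_0$,

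$$[g]\ge T^{-\alpha}\quad\Longrightarrow\quad|\mathbb Ee^{iTg}|\le\exp(-T^\alpha).$$

In particular, $\eta(V)$ is diffuse with the same $\alpha$ and $t_0$. Moreover, $\eta(h)$ is non-constant for every non-constant $h\in V$.

*Proof.* First let $k\ge1$ and $T\ge1$ be arbitrary. Let $\lambda$ be the average of the point mass at $1$ and the uniform distribution on $[0,1/T]$.

Write $Tg=b+\sum_jc_j\eta(h_j)$ with non-constant $h_j$. Take $f_0=0$ and $f_j(y)=|c_j|y$. These data define a configuration at every level. By Proposition 4.2 and dominated convergence, at a sufficiently high level its function $\Phi$ is within $\frac12e^{-B_k}$ of $t\mapsto\mathbb Ee^{itTg}$ in $L^1(\lambda)$.

Apply Theorem 5.3 repeatedly. Stop as soon as the mass at the current level $l$ exceeds $B_l^2$, or else at level $k$. The total error in $L^1(\lambda)$ is at most $e^{-B_k}$.

If the final mass exceeds $B_l^2$, the first bound in (5.4) gives

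$$|\mathbb Ee^{iTg}|\le3e^{-B_k}.\tag{5.5}$$

Otherwise we have reached level $k$ with mass at most $B_k^2$. The second bound in (5.4), on $[0,1/T]$, and (2.2) then give

$$[g]^2\le28\big(B_k^3T^{-\gamma}+e^{-B_k}\big).\tag{5.6}$$

Now let $T\ge t_0$, and choose $k$ with $B_k\le T^{\gamma/6}<B_{k+1}$. Since $B_{k+1}\le B_k^8$, we have $B_k\ge T^{\gamma/48}$. By (4.3), the bound (5.6) implies $[g]<T^{-\alpha}$, while (5.5) implies $|\mathbb Ee^{iTg}|\le\exp(-T^\alpha)$. This proves the implication.

For the last claim, take $g=\eta(h)$. Choose $k$ with $2^{-k}\le[h]$, and then $T>B_k^2$. The descent keeps a single unit of weight $T$, so the mass is always at least $T$. Hence (5.5) holds, and $|\mathbb Ee^{iT\eta(h)}|<1$. ∎

## 6 Neural Network with the Constructed Activation Function

### 6.1 Failure at Every Depth

In this section $\mathbb E$, $\|\cdot\|_0$ and $[\,\cdot\,]$ refer to Lebesgue measure on $[0,1]^m$.

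**Theorem 6.1 (Non-Universality at Every Depth).** There are a periodic Borel function $\eta$ and constants $\alpha,t_0>0$ such that the following hold for every $m\ge1$.

**(a)** For every $0<p<1$, $\eta\in L^p_{\mathrm{loc}}(\mathbb R)$.

**(b)** If $L\ge1$, $g\in\mathcal N_L$, $t\ge t_0$ and $[g]\ge t^{-\alpha}$, then $|\mathbb Ee^{itg}|\le\exp(-t^\alpha)$.

**(c)** Let $g_n\in\mathcal N_{L_n}$, with arbitrary depths $L_n\ge1$. If $g_n$ converges in measure on an open cube to an integrable function $f$, then $f$ is a.e. constant.

**(d)** The function $\eta$ is not integrable on any interval. In particular, it is not a.e. equal to a polynomial on any interval.

*Proof.* Part (a) follows from (4.7). Part (b) follows from Example 2.2 and Theorem 5.4, by induction on $L$.

For (c), let $\mathcal L$ be the set of limits in measure on $[0,1]^m$ of sequences whose $n$-th term lies in $\mathcal N_{L_n}$. This is a closed vector space containing the constants. By (b), every non-constant $F\in\mathcal L$ satisfies $|\mathbb Ee^{itF}|\le\exp(-t^\alpha)$ for large $t$.

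Each $\mathcal N_L$ is invariant under affine changes of the input. Hence $\mathcal L$ contains $f(\mathbf b+a\mathbf x)$ whenever $a>0$ and $\mathbf b+a[0,1]^m$ lies in the given cube. Translation is continuous in $L^1$, so $\mathcal L$ also contains $(f*\phi)(\mathbf b+a\mathbf x)$. Here $\phi$ is a mollifier, $\mathbf b-\operatorname{supp}\phi$ lies in the cube, and $a$ is small. Subtract the value at $\mathbf x=0$, divide by $a$, and let $a\to0$. We obtain

$$\nabla(f*\phi)(\mathbf b)\cdot\mathbf x\in\mathcal L.$$

If $f$ is not constant, one of these linear functions $\mathbf w\cdot\mathbf x$ is nonzero. The modulus of its characteristic function is

$$\prod_{w_j\ne0}\Big|\frac{\sin(tw_j/2)}{tw_j/2}\Big|.$$

The product of the sines is a nonzero almost periodic function, so it does not tend to zero. The displayed expression therefore cannot be $O(\exp(-t^\alpha))$, a contradiction.

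For (d), the last claim of Theorem 5.4 shows that $\eta$ is not a.e. constant on any interval. Apply (c) with $m=1$ and $g_n=\eta$. ∎

By (b), the output of every non-constant network has a $C^\infty$ probability density. Non-constant affine functions also have densities. Consequently, changing $\eta$ on a null set changes none of the spaces $\mathcal N_L$.

**Corollary 6.2 (Uniform Lower Bound).** For this $\eta$ there is $c>0$ such that $\|g-x_1\|_0\ge c$ for all $m,L\ge1$ and all $g\in\mathcal N_L$.

*Proof.* We may assume $\|g-x_1\|_0<1/8$. Since $[x_1]=12^{-1/2}$, this gives $[g]\ge1/8$. Fix an odd multiple $t$ of $\pi$ with $t\ge\max(t_0,8^{1/\alpha})$ and $\exp(-t^\alpha)\le1/t$. Then

$$2/t=|\mathbb Ee^{itx_1}|\le1/t+t\|g-x_1\|_0,$$

so $\|g-x_1\|_0\ge t^{-2}$. ∎

**Corollary 6.3 (Perturbations of the ReLU).** Let $0<p<1$ and $R,\varepsilon>0$. Let $u\in L^p([-R,R])$ be real, for instance $u(z)=z_+$. There is an activation function $\tilde\eta$ satisfying (a)–(d), for suitable constants, such that $\int_{-R}^R|\tilde\eta-u|^p<\varepsilon$.

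*Proof.* Approximate $u$ on $[-R,R]$ by a smooth non-constant function $u_0$ of period $4R$. Run the construction with $\eta_0(z)=\Gamma u_0(2Rz/\pi)$, and put $\tilde\eta(z):=\Gamma^{-1}\eta\big(\pi z/(2R)\big)$. The functions $\eta$ and $\tilde\eta$ generate the same networks. The bound (4.7) does not depend on $\Gamma$, so a large $\Gamma$ suffices. For $p<1/2$, use Hölder's inequality as well. ∎

### 6.2 Relation to the Admissibility Condition

**Proposition 6.4.** The sequence $\eta_k$ converges in $\mathcal S'(\mathbb R)$ to a distribution $\eta^\sharp$. For every $m$, there is $\psi\in\mathcal S(\mathbb R)$ such that $(\psi,\eta^\sharp)$ is admissible in the sense of [1, Definition 5.1].

*Proof.* Apply Theorem 4.1(ii) with all $h_j=2\pi x$, with $g=-2\pi lx$, and with the third function in (4.5). It shows that every Fourier coefficient of $\eta_k-\eta_{k-1}$ has modulus at most $\varepsilon_k$. The coefficients of $\eta_k$ thus converge uniformly to a bounded sequence $(a_l)$. By the choice of $\varepsilon_k$, we have $a_{l_0}\ne0$.

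The Fourier transform of the limit is $2\pi\sum_la_l\delta_l$, which vanishes on $0<|\zeta|<1$. Let $\widehat\psi$ be smooth, supported within $1/2$ of $l_0$, and equal to $1$ at $l_0$. Then

$$K_{\psi,\eta^\sharp}=(2\pi)^ma_{l_0}|l_0|^{-m}\ne0.\qquad∎$$

The series (4.4) therefore has two sums. Its distributional sum meets the hypotheses of the reconstruction formula [1, Theorem 5.6]. Its pointwise sum, which is what a finite network evaluates, fails at every depth.

## 7 Concluding Remarks

With free depth, every locally integrable activation function that is not a.e. affine is universal in measure. Theorem 6.1 shows that $L^1_{\mathrm{loc}}$ cannot be replaced by $\bigcap_{p<1}L^p_{\mathrm{loc}}$ in this statement. For our example, no increase in width or depth brings a network closer than a fixed distance to $x_1$. The reason is Theorem 5.4, which reproduces Definition 2.1 from one layer to the next.

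Three questions are left open.

1. Is there a similar example for networks with skip connections? Our proof treats $\eta(V)$, but not $V+\eta(V)$.
2. On scales finer than the Lebesgue scale, how close to $L^1$ can an activation function be and still fail at every depth? We have only the bound (4.7).
3. For each $L$, is there an activation function that first becomes universal at depth $L$?

## Appendix A. Proof of Theorem 4.1

In Steps 1–3, the numbers $\rho,\delta\in(0,1)$ are given. All choices are independent of the diffuse space $V$.

**Step 1: One oscillating function.** *There is a smooth periodic $v$ with $|v|\le\sqrt2$ such that $\|v(h)\|_*\le\delta$ and $\|v(h)^2-1\|_*\le\delta$ whenever $h\in V$ and $[h]\ge\rho$.*

Take $v(z):=\sqrt2\cos(R\sin Nz)$ with $N\in\mathbb N$. Both $v$ and $v^2-1$ have the form $P(Nz)$, where $P(z)$ is $\sqrt2\cos(R\sin z)$ or $\cos(2R\sin z)$. By Landau's bound, fix $R$ so that $\sup_l|\widehat P(l)|\le\delta/2$ in both cases. Then fix $N\ge t_0$ with $N^{-\alpha}\le\rho/2$ and $N^{-\alpha}\|P\|_A\le\delta/2$.

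Let $g\in V$. If $|\mathbb Ee^{i(g+lNh)}|>N^{-\alpha}$, then $[g/N+lh]<N^{-\alpha}$ by Definition 2.1. Two distinct such integers $l,l'$ would give $[h]\le[(l-l')h]<\rho$. So there is at most one, and

$$|\mathbb Ee^{ig}P(Nh)|\le\sup_l|\widehat P(l)|+N^{-\alpha}\|P\|_A\le\delta.$$

**Step 2: Separated variables rarely meet.** *There is $w>0$ such that, for $h,h'\in V$ with $d(h,h')\ge\rho$, the event $\operatorname{dist}(h-h',2\pi\mathbb Z)\le w$ has probability at most $\delta/4$.*

Put $g:=h-h'$. Let $t\ge t_0$ satisfy $t^{-\alpha}\le\rho/2$, let $R\in\mathbb N$, and put $w:=\min(\rho/4,1/R)$.

If $[g]<t^{-\alpha}$, then $\operatorname{dist}(b(g),2\pi\mathbb Z)\ge\rho/2$. The event forces $|g-b(g)|\ge\rho/4$, so its probability is at most $(4t^{-\alpha}/\rho)^2$.

If $[g]\ge t^{-\alpha}$, then $|\mathbb Ee^{ilg}|\le t^{-\alpha}$ for $|l|\ge t$. Hence

$$\mathbb E\Big|\frac1R\sum_{l=1}^Re^{ilg}\Big|^2\le t^{-\alpha}+\frac{2t+1}R.$$

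The integrand exceeds $1/4$ on the event. It remains to take first $t$ and then $R$ large.

**Step 3: A vector with prescribed second moments.** *There is a smooth periodic $U:\mathbb R\to[-2,2]^D$ such that, for $h,h'\in V$ with $[h],[h']\ge\rho$,*

$$\begin{gathered}\|U_\nu(h)\|_*\le\delta,\qquad\|U_\nu(h)U_{\nu'}(h)-\delta_{\nu\nu'}\|_*\le\delta,\\ \|U_\nu(h)U_{\nu'}(h')\|_*\le\delta\quad\text{if }d(h,h')\ge\rho.\end{gathered}\tag{A.1}$$

Take smooth periodic functions $\phi_1,\dots,\phi_S\ge0$ with $\sum_s\phi_s^2=1$. We require that each is supported in an arc of length $w$, and that at most two are nonzero at any point. Put $U_\nu:=\sum_s\phi_sv_{s\nu}$, so that $|U_\nu|\le2$.

Choose the functions $v_{s\nu}$ one after another by Step 1. Each tolerance is taken small in terms of the $A$-norms of the $\phi_s$ and of the functions already chosen. By (2.3), we can arrange that $\|\cdot\|_*\le\delta/(2S^2)$ for each of

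$$(\phi_sv_{s\nu})(h),\qquad\big(\phi_s^2(v_{s\nu}^2-1)\big)(h),\qquad(\phi_sv_{s\nu})(h)\,(\phi_{s'}v_{s'\nu'})(h')\quad\text{with }(s,\nu)\ne(s',\nu').$$

In the last product, Step 1 is applied to whichever of the two $v$'s was chosen later, and $h'=h$ is allowed. This proves the first two bounds in (A.1).

In the third bound, the only terms left are $\sum_s(\phi_sv_{s\nu})(h)(\phi_sv_{s\nu})(h')$. This sum has modulus at most $2$ and vanishes outside the event of Step 2. It contributes at most $\delta/2$.

**Step 4: Reduction of (ii) to exponentials.** Suppose that (i) holds and that $r_{jj}\le1$. Multiply $\Psi$ by a Lipschitz cutoff with values in $[0,1]$, equal to $1$ for $|\mathbf y|\le R$ and to $0$ for $|\mathbf y|\ge2R$. Extend the product with period $4R$ in each coordinate of $\mathbf y$.

This changes $\Psi$ by at most $3K|\mathbf y|^2/R$. The two expectations in (ii) therefore change by at most $30KnD/R$ in total. Fix $R\ge1$ so that this is at most $\varepsilon/3$.

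The new function is uniformly within $\varepsilon/6$ of a Fejér mean whose order depends only on $D,n,K,\varepsilon$. Characters in $\mathbf z$ can be absorbed into $e^{ig}$. So there is $Q=Q(D,n,K,\varepsilon)\ge1$ for which it suffices to prove

$$\Big|\mathbb E\exp\Big(ig+i\sum_j\xi_j\cdot Z^\circ(h_j)\Big)-\exp\Big(-\frac12\sum_{j,j'}r_{jj'}\,\xi_j\cdot\xi_{j'}\Big)\mathbb Ee^{ig}\Big|\le\frac{\varepsilon}{3Q}\tag{A.2}$$

for all $g\in V$ and $\xi_j\in[-Q,Q]^D$.

**Step 5: Construction of $Z$ and proof of (i).** Let $M\ge16n^2$ be a large integer, and put $\rho_1:=\varepsilon/(2\sqrt{MD})$. For $\ell=1,\dots,M$, let $U^\ell$ be given by Step 3 with $\rho=\rho_\ell$ and with tolerance

$$\delta_\ell:=M^{-2}\exp\Big(-nQ\sum_{\ell'<\ell}\sum_\nu\|U^{\ell'}_\nu\|_A\Big).$$

After choosing $U^\ell$, choose $0<\rho_{\ell+1}\le\rho_\ell/2$ with $\pi\operatorname{Lip}(U^\ell)\rho_{\ell+1}\le M^{-2}$. Define

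$$Z:=M^{-1/2}\sum_{\ell=1}^MU^\ell,\qquad\mu(h):=M^{-1/2}\sum_{\ell:\ [h]<\rho_{\ell+1}}U^\ell\big(b(h)\big).$$

We have $|\mu(h)|\le2\sqrt{MD}$, and $\mu(h)=0$ unless $[h]<\rho_1$. This gives the two claims about $\mu$.

To bound $\|Z^\circ_\nu(h)\|_2$, split the indices into three groups.

- Those with $[h]<\rho_{\ell+1}$ contribute at most $M^{-3/2}$, by (2.1).
- At most one index has $\rho_{\ell+1}\le[h]<\rho_\ell$. It contributes at most $2M^{-1/2}$.
- For two distinct remaining indices, $|\mathbb EU^\ell_\nu(h)U^{\ell'}_\nu(h)|\le M^{-2}$ by (2.3) and (A.1). Together these indices contribute at most $(4+1/M)^{1/2}$.

The total is at most $3$.

**Step 6: Proof of (ii) and (iii).** Given $h_1,\dots,h_n$, call $\ell$ *good* if none of the numbers $[h_j]$ and $d(h_j,h_{j'})$ lies in $[\rho_{\ell+1},\rho_\ell)$. At most $n^2$ indices are not good.

For good $\ell$, the relation $d(h_j,h_{j'})<\rho_{\ell+1}$ is transitive, because $2\rho_{\ell+1}\le\rho_\ell$. Let $\mathcal P_\ell$ be the partition it induces on $\{j:[h_j]\ge\rho_\ell\}$. Let $r_{jj'}$ be the proportion of good $\ell$ for which $j$ and $j'$ share a class of $\mathcal P_\ell$. Then $r$ is a covariance matrix with $r_{jj}\le1$. It satisfies (iii), since the $\rho_\ell$ decrease and $\rho_1<\varepsilon$.

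Below, implied constants depend only on $n,D,Q$. For each class $C\in\mathcal P_\ell$, choose $h_C\in\{h_j:j\in C\}$ and put $\xi_C:=\sum_{j\in C}\xi_j$. For good $\ell$, define

$$\Delta_\ell:=M^{-1/2}\sum_{C\in\mathcal P_\ell}\xi_C\cdot U^\ell(h_C),\qquad\tau_\ell:=M^{-1}\sum_{C\in\mathcal P_\ell}|\xi_C|^2.$$

Set both to zero for the other $\ell$. By (2.1), the choice of $\rho_{\ell+1}$, and the count of good indices,

$$\Big\|\sum_j\xi_j\cdot Z^\circ(h_j)-\sum_\ell\Delta_\ell\Big\|_2=O(M^{-1/2}),\qquad\sum_\ell\tau_\ell=\sum_{j,j'}r_{jj'}\,\xi_j\cdot\xi_{j'}+O(M^{-1}).$$

Representatives of distinct classes of $\mathcal P_\ell$ are at distance at least $\rho_\ell$. Hence (A.1) gives

$$\|\Delta_\ell\|_*+\|\Delta_\ell^2-\tau_\ell\|_*=O(\delta_\ell).$$

Put $F_\ell:=\exp(ig+i\sum_{\ell'\le\ell}\Delta_{\ell'})$. By (2.3) and $\|e^{u}\|_A\le e^{\|u\|_A}$, multiplication by $F_{\ell-1}$ increases $\|\cdot\|_*$ by a factor of at most $M^{-2}/\delta_\ell$. Also $\Delta_\ell=O(M^{-1/2})$ pointwise. Expanding $e^{i\Delta_\ell}$ to second order, we obtain

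$$\mathbb EF_\ell=e^{-\tau_\ell/2}\,\mathbb EF_{\ell-1}+O(M^{-3/2}).$$

After $M$ iterations, the left side of (A.2) is $O(M^{-1/2})$. A sufficiently large $M$ completes the proof. ∎

## Appendix B. Proof of Proposition 5.2

Write $\beta y^2$ for the first term of (5.2), so that $\beta\ge0$. Put $F:=\sum_jf_j$.

**Step 1: General bounds.** The function $\chi$ is clearly nonnegative and nondecreasing. For $a\ge1$ and a random variable $S\ge0$, Jensen's inequality gives $\mathbb Ee^{-a^2S}\ge(\mathbb Ee^{-S})^{a^2}$. With the first condition in (5.1), this yields $\chi(ay)\le a^2\chi(y)$.

The bounds on $W$ give

$$\beta y^2+F(y/H)\le\chi(y)\le\beta y^2+F(Hy).$$

Since $F(\Lambda_ky)\ge2F(y)$, it follows that for every $N\in\mathbb N$,

$$\chi(H^2\Lambda_k^Ny)\ge2^N\big(\beta y^2+F(Hy)\big)\ge2^N\chi(y).\tag{B.1}$$

The case $N=1$ gives $\chi(\Lambda_*y)\ge2\chi(y)$.

**Step 2: Removal of the factor $H^2$.** Put $\Lambda:=\Lambda_{k-1}$ and

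$$f(y):=\sum_\iota\chi(s_\iota y)=\sum_{q=0}^{N_k-1}2^q\chi(\kappa_k\Lambda^{-q}y).$$

The following difference telescopes:

$$f(\Lambda y)-2f(y)=\chi(\kappa_k\Lambda y)-2^{N_k}\chi(\kappa_k\Lambda^{1-N_k}y).$$

It is nonnegative by (4.1) and (B.1). Thus $f$ satisfies the first and third conditions of (5.1) at level $k-1$.

**Step 3: The Cauchy bound.** Suppose now that all $\mu_j=0$ and that $r$ is a tree covariance. Put $c:=\sum_jc_j$, and write $c(C):=\sum_{j\in C}c_j$. Extend the sequence of partitions defining $r$ by placing the trivial partition first and the partition into singletons last.

Give mass $|c|$ to the whole index set, and distribute it down the sequence so that each class $C$ receives at most $|c(C)|$. This is possible because $|c(C)|\le\sum|c(C')|$, where the sum runs over the subclasses $C'$ of $C$ in the next partition. The masses $\theta_j$ of the singletons satisfy

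$$0\le\theta_j\le|c_j|,\qquad\sum_j\theta_j=|c|,\qquad\sum_{j,j'}r_{jj'}\theta_j\theta_{j'}\le\sum_{j,j'}r_{jj'}c_jc_{j'}.$$

Write $(G_j)$ as a linear image of a standard Gaussian vector. As a function of that vector, $y\sum_j\theta_jW(G_j)$ has squared gradient

$$y^2\sum_{j,j'}r_{jj'}\theta_j\theta_{j'}W'(G_j)W'(G_{j'})\le2\beta y^2,$$

because $r_{jj'}\ge0$. Its mean is $|c|y$, because $r_{jj}=1$. Since $f_j(y)\ge\theta_jy$, Gaussian concentration gives

$$\mathbb E\exp\Big(-\sum_jf_j\big(yW(G_j)\big)\Big)\le\exp(-|c|y+\beta y^2).$$

Hence $\chi(y)\ge|c|y$. As $\sum_\iota s_\iota=1$, we conclude that $f(y)\ge|c|y$. ∎

## Appendix C. Proof of Theorem 5.3

Put $n:=n_k$. Implied constants may depend on $k$, $n$, $K_k$ and the levels below $k$. They do not depend on $\varepsilon_k$, the block of level $k$, $V$, $\mathcal K$, $\lambda$ or $t$.

**Step 1: Reduction to $n$ units.** A unit with $f_j(1)=0$ has $f_j\equiv0$ and $c_j=0$, so we discard it. If no unit remains, there is nothing to prove. Otherwise put $\mathsf m:=\sum_{j\ge1}f_j(1)\le B_k^2$.

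Draw $n$ indices independently, choosing $j$ with probability $f_j(1)/\mathsf m$. Multiply each drawn pair $(c_j,f_j)$ by $\mathsf m/(nf_j(1))$. The new pairs lie in $\mathcal C_k$, and the mass is unchanged.

The new sum of the $\Theta_j(t)$ is an unbiased estimate of the old one. By (5.3), its mean square error in $L^2$ is at most $\mathsf m^2B_k^2/n$. Integrate over $\lambda$, fix a sample that does at least as well as the average, and absorb the means of $\eta_k(h_j)$ into $b$. The function $\Phi$ changes in $L^1(\lambda)$ by at most

$$B_k^3n^{-1/2}\le2^{-k-1}e^{-B_k}.$$

From now on, $(h_j,c_j,f_j)$, $1\le j\le n$, denote the sampled units.

**Step 2: Replacement of the block by Gaussians.** Substitute (4.8), absorb its constant into $b$, and drop $e$. Since $\sum_j|c_j|\le B_k^2$, this costs $O(\varepsilon_k)$. What remains is $\mathbb E\Psi\big(\mathbf h,(Z^\circ(h_j))_j\big)$, where

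$$\begin{aligned}\Psi:=\exp\Big(&itb-f_0(t)+\sum_jitc_j\eta_{k-1}(z_j)\\&+\sum_{j,\sigma}\Big(itHc_j\bar\omega_\sigma(z_j)y_{j\sigma}-f_j\big(t\bar\omega_\sigma(z_j)W(\mu_{j\sigma}+x_{j\sigma})\big)\Big)\Big)\end{aligned}\tag{C.1}$$

and $\mu_{j\sigma}$ is the $X_\sigma$-coordinate of $\mu(h_j)$.

We have $|\Psi|\le1$. By (5.1), on each compact subinterval of $(0,\infty)$ the function $y\mapsto f_j(ty)$ has Lipschitz constant at most a fixed multiple of $f_j(1)$, uniformly in $t\in[0,1]$. Hence all functions (C.1) with $\sum_{j\ge1}f_j(1)\le B_k^2$ are $K$-test functions for a single $K$, whatever the real numbers $\mu_{j\sigma}$ are. This $K$ depends only on $k$, $n$ and the levels below $k$, as §4.2 requires.

By Theorem 4.1(ii), we may replace the expectation by $\mathbb E\Psi(\mathbf h,G)$ at a cost of $\varepsilon_k$.

**Step 3: Clustering.** Join $j$ and $j'$ by an edge if $d(h_j,h_{j'})<\varepsilon_k$. Call a connected component $C$ *frozen* if it contains some $j$ with $[h_j]<\varepsilon_k$, and in that case let $h_C$ be the constant $b(h_j)$. Otherwise call $C$ *free*, and let $h_C$ be any $h_j$ with $j\in C$.

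In both cases $d(h_j,h_C)<n\varepsilon_k$ for all $j\in C$. The function $\Psi$ is periodic and $K_k\max(1,|G|)$-Lipschitz in $\mathbf z$, and $\mathbb E|G|^2\le nD$. Replacing each $h_j$ by its $h_C$ therefore costs $O(\varepsilon_k)$. The numbers $\mu_{j\sigma}$ and the matrix $r$ are left unchanged.

**Step 4: Integration of the Gaussians.** By Theorem 4.1(iii), the entries of $G$ belonging to different components are independent. So are those belonging to different coordinates of the block. Integrating them out leaves

$$\mathbb E\exp\Big(itb-f_0(t)+\sum_C\Big(itc_C\,\eta_{k-1}(h_C)-\sum_{\sigma\in\Sigma_k}\chi_{C,\sigma}\big(t\bar\omega_\sigma(h_C)\big)\Big)\Big).$$

Here $c_C:=\sum_{j\in C}c_j$, and $\chi_{C,\sigma}$ is the function (5.2) for the units in $C$ with shifts $\mu_{j\sigma}$.

A frozen component contributes a deterministic term. We absorb its imaginary part into $b$ and its damping into $f_0$. The first assertion of Proposition 5.2 shows that the condition on $f_0$ is preserved.

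On a free component, all $\mu_{j\sigma}$ vanish and $r$ is a tree covariance. Thus $\chi_{C,\sigma}=\chi_C$ does not depend on $\sigma$, and

$$\sum_{\sigma\in\Sigma_k}\chi_C\big(t\bar\omega_\sigma(h_C)\big)=\sum_{\sigma'\in\Sigma_{k-1}}f_C\big(t\omega_{\sigma'}(h_C)\big),\qquad f_C(y):=\sum_{\iota\in I_k}\chi_C(s_\iota y).$$

By Proposition 5.2, $(c_C,f_C)\in\mathcal C_{k-1}$. The free components are therefore the units of a configuration $\mathcal K'$ of level $k-1$.

The errors of Steps 2 and 3 total at most $2^{-k-1}e^{-B_k}$, by the choice of $\varepsilon_k$. Together with Step 1, this proves the estimate.

Finally, suppose that $\mathcal K$ has a single unit, with $c_1\ne0$ and $[h_1]\ge\varepsilon_k$. Step 1 produces $n$ copies of it, each of weight $c_1/n$. They form one free component, with $h_C=h_1$ and $c_C=c_1$. ∎
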